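# OPTIMAL ALGORITHMS FOR FIXED POINTS OF NONEXPANSIVE NON-SELF MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a known closed convex subset of an infinite-dimensional real Hilbert space $H$, and let $T:C\to H$ be a nonexpansive mapping with a fixed point. We study the worst-case number of evaluations of $T$ needed to find $x\in C$ with $\|x-Tx\|\le\varepsilon$, for small $\varepsilon$. For self-mappings of a bounded set, $O(1/\varepsilon)$ evaluations suffice. We show that for non-self mappings the cost depends on the curvature of $C$. It is exactly $\lceil\varepsilon^{-2}\rceil$ on a half of the unit ball and $\frac1{2\varepsilon}\log\frac1\varepsilon+O(\frac1\varepsilon)$ on the unit ball. It is at least of order $\frac1\varepsilon\log\frac1\varepsilon$ on every bounded $C$ with nonempty interior. Among sets of diameter at most one with modulus of convexity $\delta$, where $\delta(t)/t^2$ is nondecreasing and at most one, the largest cost has order $\frac1\varepsilon\int_0^1\frac{t\,dt}{\varepsilon+\delta(t)}$. The upper bounds are attained by explicit deterministic algorithms, and the lower bounds hold for randomized methods. The results carry over to $\kappa$-strict pseudocontractions with known $\kappa$.

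2020 *Mathematics Subject Classification.* 47H09, 47J25, 65Y20, 90C60.

*Key words and phrases.* Non-self mapping, fixed point, split feasibility problem, modulus of convexity, oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given a closed convex set $Q$ and a bounded linear operator $A$, the split feasibility problem of Censor and Elfving [2] asks for a point of

$$S=\{x\in C: Ax\in Q\}.\tag{1.1}$$

It is usually handled through the function $f(x)=\frac12\|(I-P_Q)Ax\|^2$. The fixed point problem for a mapping $T:C\to H$ asks for a point of

$$F(T)=\{x\in C: Tx=x\}.\tag{1.2}$$

To find a point of $S\cap F(T)$ for a $\kappa$-strict pseudocontraction $T:C\to H$, Wu, Li and Xu [17] studied the scheme

$$\begin{cases}u_n=x_n+a_n(x_n-x_{n-1}),\quad w_n=x_n+b_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_n\nabla f(w_n)),\quad z_n=P_C(w_n-\lambda_n\nabla f(y_n)),\\ x_{n+1}=(1-\beta_n)u_n+\beta_n\big(\gamma_nz_n+(1-\gamma_n)Tz_n\big),\end{cases}\tag{1.3}$$

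with $\lambda_n$ found by a line search. They proved weak convergence, and strong convergence of a viscosity variant. The two inertial steps are meant to accelerate the iteration, but no rate is given. In (1.3), $T$ is evaluated only on $C$ and need not map $C$ into itself. We ask how much acceleration is possible for such a mapping.

Let $T$ be nonexpansive, let $p\in F(T)$, and put $D=\|x_0-p\|$. For the projected Mann iteration $x_{n+1}=P_C(\frac12x_n+\frac12Tx_n)$, the classical Fejér inequality gives

$$\min_{n<N}\|x_n-Tx_n\|\le 2D/\sqrt N.\tag{1.4}$$

For self-mappings one can do much better. Sabach and Shtern [14] obtained the rate $O(1/N)$ for Halpern's iteration [6]. Lieder [10] (see also Kim [9]) proved that $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$ satisfies

$$\|x_N-Tx_N\|\le 2D/(N+1).\tag{1.5}$$

Park and Ryu [13] showed that no deterministic method improves (1.5) in high dimension. Yoon, Kim, Suh and Ryu [19] found a second method attaining it, the dual Halpern method

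$$x_{n+1}=x_n+\frac{N-n}{N-n+1}(Tx_n-Tx_{n-1}),\qquad 0\le n<N,\tag{1.6}$$

where $Tx_{-1}$ stands for $x_0$. Later work describes the family of optimal methods [20], treats Lipschitz mappings in normed spaces [1], and allows derivatives of $T$ [7].

For non-self mappings there is a large qualitative theory, often under an inwardness condition; see [3, 5, 18, 21]. One might expect the rates to carry over as well, since the self-mapping $P_CT$ has the same fixed points as $T$ when $F(T)\ne\emptyset$. However, (1.5) and constrained versions such as [4] control only a projected residual such as $\|x-P_CTx\|$. This residual does not measure the distance from $Tx$ to $C$.

We show that the true residual behaves differently. Let $\mathcal E(C,\varepsilon)$ be the worst-case number of evaluations needed to reach $\|x-Tx\|\le\varepsilon$, over nonexpansive mappings $T:C\to H$ with a fixed point (Definition 2.3). For infinite-dimensional $H$ and small $\varepsilon$ we prove the following.

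1. On every domain, a two-step algorithm with a prescribed number $N$ of evaluations has residual at most $D/\sqrt N$. The constant is optimal: $\mathcal E(C,\varepsilon)=\lceil\varepsilon^{-2}\rceil$ on a half of the unit ball. If $T$ is weakly inward, the same algorithm attains (1.5).
2. On the unit ball, $\mathcal E(C,\varepsilon)=\frac1{2\varepsilon}\log\frac1\varepsilon+O(\frac1\varepsilon)$.
3. On every bounded $C$ with nonempty interior, $\mathcal E(C,\varepsilon)\ge\frac{c_C}\varepsilon\log\frac1\varepsilon$ with $c_C>0$. No such domain admits the rate $O(1/N)$.
4. Let $\delta(t)/t^2$ be nondecreasing and at most one. Among $\delta$-convex sets of diameter at most one (Definition 2.2), the largest value of $\mathcal E(C,\varepsilon)$ is, up to absolute constant factors,

$$I_\delta(\varepsilon)=\frac1\varepsilon\int_0^1\frac{t\,dt}{\varepsilon+\delta(t)}.\tag{1.7}$$

The lower bounds apply to the problem of [17] with $Q=H$. They therefore limit every choice of inertial parameters and line search in (1.3).

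Our basic algorithm is (1.6) applied to $TP_C$, and the identity in Lemma 3.1 is in substance due to [19]. The new observation is that one term of this identity compensates exactly for the last projection. Our lower bounds use the shift operators and hidden directions familiar from [12, 13], randomized in the manner of [16]. The new step is to fit the shift to an outer normal of $C$, so that a fixed point can be concealed on the boundary. Inequalities like (2.2) below have been used to speed up Frank–Wolfe methods; see [8].

Section 2 collects definitions and known lemmas. Section 3 presents and analyzes three algorithms. Section 4 proves the matching lower bounds, and Section 5 concludes.

## 2. Preliminaries

We write $B$ for the closed unit ball of $H$ and $P_C$ for the metric projection onto $C$. The normal cone at $x\in C$ is

$$N_C(x)=\{a\in H:\langle a,y-x\rangle\le0\ \text{ for all } y\in C\}.$$

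The projection is nonexpansive, and $w-P_Cw\in N_C(P_Cw)$. A *convex body* is a bounded closed convex set with nonempty interior.

**Definition 2.1.** Let $0\le\kappa<1$. A mapping $T:C\to H$ is a *$\kappa$-strict pseudocontraction* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$

It is *nonexpansive* if this holds with $\kappa=0$. It is *weakly inward* if, for each $x\in C$, the vector $Tx-x$ lies in the closure of $\{\lambda(y-x):y\in C,\ \lambda\ge0\}$.

If $T$ is nonexpansive and $p\in F(T)$, expanding $\|Tx-p\|^2\le\|x-p\|^2$ gives

$$\|x-Tx\|^2\le2\langle x-Tx,x-p\rangle\qquad(x\in C).\tag{2.1}$$

**Definition 2.2.** Let $\delta$ be a nondecreasing function with $0\le\delta(t)\le t$. The set $C$ is *$\delta$-convex* if

$$\langle a,x-y\rangle\ge\|a\|\,\delta(\|x-y\|)\qquad(x,y\in C,\ a\in N_C(x)).\tag{2.2}$$

Every convex set is $0$-convex, and $B$ is $\delta$-convex with $\delta(t)=t^2/2$. Condition (2.2) follows from the usual midpoint condition $\frac{x+y}2+\frac12\delta(\|x-y\|)B\subset C$.

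**Definition 2.3.** A *deterministic method with $N$ evaluations* chooses points $y^0,\dots,y^N\in C$ and returns $y^N$. Each $y^j$ is an arbitrary function of $Ty^0,\dots,Ty^{j-1}$. The method knows $C$, so projections are free. A *randomized method* is a random choice of a deterministic one.

Let $\mathcal E(C,\varepsilon)$ be the least $N$ for which some deterministic method achieves $\|y^N-Ty^N\|\le\varepsilon$ for every nonexpansive $T:C\to H$ with $F(T)\neq\emptyset$. Define $\mathcal E_r(C,\varepsilon)$ likewise for randomized methods, requiring success with probability at least $1/2$ for each $T$.

Clearly $\mathcal E_r\le\mathcal E$. Both quantities are unchanged when $C$ is translated, or when $C$ and $\varepsilon$ are multiplied by the same positive number.

**Lemma 2.4** (cf. [21]). *A mapping $T$ is a $\kappa$-strict pseudocontraction if and only if $T_\kappa=\kappa I+(1-\kappa)T$ is nonexpansive.*

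This follows from the identity

$$\|T_\kappa x-T_\kappa y\|^2=\kappa\|x-y\|^2+(1-\kappa)\|Tx-Ty\|^2-\kappa(1-\kappa)\|(I-T)x-(I-T)y\|^2.$$

Since $I-T_\kappa=(1-\kappa)(I-T)$, the cost for $\kappa$-strict pseudocontractions with known $\kappa$ is exactly $\mathcal E(C,(1-\kappa)\varepsilon)$. It is therefore enough to treat nonexpansive mappings.

**Lemma 2.5** (Kirszbraun–Valentine [15]). *A nonexpansive mapping from any subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.6** (Milman; see [11, Chapter 2]). *Let $H$ be infinite-dimensional and let $\gamma$ be a real Lipschitz function on its unit sphere. For all $d\in\mathbb N$ and $\eta>0$, there is a $d$-dimensional subspace on whose unit sphere $\gamma$ oscillates by at most $\eta$.*

## 3. Algorithms and convergence analysis

Unless stated otherwise, $T:C\to H$ is nonexpansive and $F(T)\ne\emptyset$.

### 3.1. Algorithm 1

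Choose $N\ge1$ and $x_0\in C$, and put $w_0=t_{-1}=x_0$. For $n=0,\dots,N-1$, compute

$$\begin{cases}t_n=Tx_n,\\[2pt] w_{n+1}=w_n+\dfrac{N-n}{N-n+1}(t_n-t_{n-1}),\\[6pt] x_{n+1}=P_Cw_{n+1}.\end{cases}\tag{3.1}$$

The output $x_N$ costs $N$ evaluations and $N$ projections. For the analysis, put $t_N=Tx_N$.

**Lemma 3.1** (cf. [19]). *Let $g=w_N-t_N$ and $\omega_j=\frac{N+1}{(N-j)(N-j+1)}$. Then*

$$N\|g\|^2+2\langle g,w_N-w_0\rangle+\sum_{j=0}^{N-1}\omega_j\big(\|w_N-w_j\|^2-\|t_N-t_j\|^2\big)=0.\tag{3.2}$$

*Proof.* For $0\le k\le N$, put $u_k=(t_k-t_{k-1})/(N-k+1)$. By (3.1),

$$w_N-w_j=\sum_{k\ge j}(N-k)u_k,\qquad t_N-t_j=\sum_{k>j}(N-k+1)u_k,\qquad g=-\sum_ku_k.$$

Telescoping gives $\sum_{j<i}\omega_j=i/(N-i+1)$ for $0\le i\le N$. Hence the left side of (3.2) equals $\sum_{i,k}m_{ik}\langle u_i,u_k\rangle$, where $(m_{ik})$ is symmetric and, for $i\le k$,

$$m_{ik}=N-(N-i)-(N-k)+(i+1)(N-k)-i(N-k+1)=0.\qquad\square$$

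**Lemma 3.2.** *Put $r=x_N-Tx_N$, $\alpha=\frac{N+1}N(w_N-x_N)$ and $G=r+\alpha$. Then $\alpha\in N_C(x_N)$. If $p\in F(T)$ and $\|x_0-p\|\le D$, then*

$$\|r\|^2+2\langle\alpha,x_N-p\rangle\le2\langle G,x_N-p\rangle\le2D\|G\|-N\|G\|^2\le\frac{D^2}N.\tag{3.3}$$

*In particular, $\|G\|\le2D/N$.*

*Proof.* Let $a=w_N-x_N\in N_C(x_N)$ and $y=x_N-x_0$. Since $TP_C$ is nonexpansive, the terms with $j\ge1$ in (3.2) are nonnegative. For $j=0$ we have $\omega_0=1/N$ and

$$\|w_N-w_0\|^2-\|t_N-t_0\|^2\ge\|y+a\|^2-\|y\|^2=\|a\|^2+2\langle a,y\rangle.$$

Therefore

$$N\|g\|^2+2\langle g,y+a\rangle+\frac1N\big(\|a\|^2+2\langle a,y\rangle\big)\le0.$$

As $G=g+a/N$, this is precisely

$$N\|G\|^2+2\langle G,x_N-x_0\rangle\le0.$$

Adding $2\langle G,x_0-p\rangle\le2D\|G\|$ gives the middle inequality of (3.3). The first is (2.1), and the last follows by maximizing over $\|G\|$. Finally, the left side of (3.3) is nonnegative, so $\|G\|\le2D/N$. $\square$

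**Theorem 3.3.** *Let $p\in F(T)$ and $\|x_0-p\|\le D$. The output of Algorithm 1 satisfies*

$$\|x_N-Tx_N\|\le\frac D{\sqrt N}.\tag{3.4}$$

*If $T$ is weakly inward, then $\|x_N-Tx_N\|\le2D/(N+1)$.*

*Proof.* Since $\langle\alpha,x_N-p\rangle\ge0$, (3.4) follows from (3.3).

If $T$ is weakly inward, then $\langle\alpha,r\rangle\ge0$, so $\|G\|\ge\|r\|$. We may assume $r\ne0$. The function $s\mapsto\|r\|^2/s+Ns$ is nondecreasing for $s\ge\|r\|$. By (3.3),

$$(N+1)\|r\|\le\frac{\|r\|^2}{\|G\|}+N\|G\|\le2D.\qquad\square$$

The second bound is optimal for deterministic methods, already when $C=H$ [13]. Lemma 3.2 also gives a rate for the common problem (1.1)–(1.2).

**Corollary 3.4.** *Let $T:C\to H$ be a $\kappa$-strict pseudocontraction, let $p\in S\cap F(T)$, and let $L>0$ satisfy $L\ge\|A\|^2$. Algorithm 1, applied to $U=I-\frac{1-\kappa}2(I-T)-\frac1L\nabla f$, gives $x_N\in C$ with*

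$$\frac{(1-\kappa)^2}2\|x_N-Tx_N\|^2+\frac2L\operatorname{dist}(Ax_N,Q)^2\le\frac{\|x_0-p\|^2}N.$$

*Proof.* The mapping $U$ is the mean of the nonexpansive mappings $T_\kappa$ and $I-\frac2L\nabla f$, and $Up=p$. We have $\langle\nabla f(x),x-p\rangle\ge\operatorname{dist}(Ax,Q)^2$. Together with (2.1) for $T_\kappa$, this bounds the left side by $2\langle x_N-Ux_N,x_N-p\rangle$. That quantity is at most $2\langle G,x_N-p\rangle$, and (3.3) applies. $\square$

### 3.2. Algorithm 2

On a curved domain, the term $\langle\alpha,x_N-p\rangle$ in (3.3) localizes $p$. We exploit this by restarting.

Let $C$ be $\delta$-convex with diameter at most one, and let $0<\varepsilon<1$. Start with any $x\in C$ and $d=1$.

**Step 1.** If $d\le\varepsilon/2$, return $x$.

**Step 2.** Run Algorithm 1 from $x$ with

$$N=\lceil10q(d)\rceil,\qquad q(d)=\frac{d^2}{\varepsilon(\varepsilon+\delta(d/2))},$$

and replace $x$ by its output.

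**Step 3.** If $\|x-Tx\|\le\varepsilon$, return $x$. Otherwise halve $d$ and go to Step 1.

**Theorem 3.5.** *Let $C$ be $\delta$-convex with diameter at most one, and let $0<\varepsilon<1$. Algorithm 2 returns $x\in C$ with $\|x-Tx\|\le\varepsilon$ after at most $214\,I_\delta(\varepsilon)$ evaluations.*

*Proof.* Fix $p\in F(T)$. We show that $\|x-p\|\le d$ at every visit to Step 1. This holds initially. Suppose that it holds at a visit with $d>\varepsilon/2$. Then $\varepsilon+\delta(d/2)\le5d/2$, so

$$q(d)\ge\frac{2d}{5\varepsilon}>\frac15.\tag{3.5}$$

Thus $N\ge4d/\varepsilon$, and Lemma 3.2 gives $\|G\|\le\varepsilon/2$. If the test in Step 3 fails, then $\|r\|>\varepsilon$, and hence $\|\alpha\|>\varepsilon/2$. By (2.2) and (3.3),

$$\varepsilon^2+\varepsilon\,\delta(\|x_N-p\|)<\frac{d^2}N\le\varepsilon^2+\varepsilon\,\delta(d/2).$$

Therefore $\|x_N-p\|<d/2$, which completes the induction. A point returned in Step 1 has residual at most $2\|x-p\|\le\varepsilon$.

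By (3.5), one pass uses at most $N+1\le20q(d)$ evaluations. Since $\delta$ is nondecreasing,

$$q(d)\le\frac{32}{3\varepsilon}\int_{d/4}^{d/2}\frac{t\,dt}{\varepsilon+\delta(t)}.$$

Summing over $d=1,\frac12,\frac14,\dots$ gives at most $\frac{640}3I_\delta(\varepsilon)$ evaluations. $\square$

### 3.3. Algorithm 3

On the ball, the following variant gives the optimal leading constant. Let $C=B$ and $0<\varepsilon<1$. Put

$$\tau=\varepsilon-\varepsilon^{3/2},\qquad U=(1+\tau)^{-1}TP_B:H\to H.$$

**Step 1.** Run Algorithm 1 for $U$ on the domain $H$, from $0$, with $N=\lceil4/\tau\rceil$.

**Step 2.** Apply $U$ to the output $\big\lceil\frac{\log(1/\tau)}{2\log(1+\tau)}\big\rceil$ times. Call the result $w$, and return $x=P_Bw$.

**Theorem 3.6.** *For $C=B$, Algorithm 3 returns $x$ with $\|x-Tx\|\le\varepsilon$. It uses $\frac1{2\varepsilon}\log\frac1\varepsilon+O(\frac1\varepsilon)$ evaluations as $\varepsilon\to0$.*

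*Proof.* The count follows from the definition of $\tau$. Let $p\in F(T)$, and let $z$ be the fixed point of the contraction $U$. From $\|(1+\tau)z-p\|\le\|z-p\|$ we get $\|z\|^2\le\langle z,p\rangle$, so $\|z\|\le1$.

Every mapping defined on $H$ is weakly inward. By Theorem 3.3, the residual of $U$ after Step 1 is at most $\tau/2$. Each application of $U$ divides this residual by at least $1+\tau$. Hence

$$\|(1+\tau)w-Tx\|=(1+\tau)\|w-Uw\|\le\tau^{3/2}.\tag{3.6}$$

Put $r=x-Tx$. If $\|w\|\le1$, then $x=w$ and $\|r\|\le\tau+\tau^{3/2}\le\varepsilon$.

Otherwise $\|x\|=1$ and $(1+\tau)w-Tx=r+\lambda x$ for some $\lambda\ge\tau$. By (2.1), $2\langle r,x\rangle\ge\|r\|^2-2\|r\|$. So (3.6) gives

$$\tau^3\ge\|r+\lambda x\|^2\ge(\|r\|-\lambda)^2+\lambda\|r\|^2\ge\tau\|r\|^2,$$

and $\|r\|\le\tau\le\varepsilon$. $\square$

## 4. Lower bounds and optimality

All our lower bounds come from one construction. Fix $N\ge1$ and real numbers $a,\sigma,h,z_1,\dots,z_{N+2}$. Let $\{e_0\},\Lambda_1,\dots,\Lambda_{N+1}$ be disjoint sets whose union is orthonormal, with $|\Lambda_i|=K$.

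For $e=(e_1,\dots,e_{N+1})\in\prod_i\Lambda_i$ and $y\in H$, write $y_i=\langle y,e_i\rangle$, and define

$$p_e=\sigma e_0+\sum_{i=1}^{N+1}z_ie_i,\qquad n_e=he_0+\sum_{i=1}^{N+1}(z_i-z_{i+1})e_i,\tag{4.1}$$

$$W_ey=(y_0+h)e_0+ae_1+\sum_{i=1}^Ny_ie_{i+1}.\tag{4.2}$$

The norm $\|n_e\|$ does not depend on $e$.

**Lemma 4.1.** *Let $C\subset RB$ and $\eta>0$. Assume that $p_e\in C$ and $n_e\in N_C(p_e)$ for every $e$, and that*

$$(a-z_1)^2+\|n_e\|^2<z_{N+2}^2.\tag{4.3}$$

*Let $K$ be sufficiently large in terms of $R$, $\eta$ and the fixed numbers. Then, for every randomized method with $N$ evaluations, there are $e$ and a nonexpansive $T:C\to H$ with $Tp_e=p_e$ such that, with probability at least $2/3$, the output $y$ satisfies*

$$|y_{N+1}|\le\eta\qquad\text{and}\qquad\|Ty-W_ey\|\le\eta.\tag{4.4}$$

*Proof.* We first construct the mappings. Let $y\in C$. The coordinates of $y-p_e+n_e$ along $e_0,\dots,e_{N+1}$ are $y_0+h-\sigma$ and $y_i-z_{i+1}$. Bessel's inequality and $n_e\in N_C(p_e)$ give

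$$(y_0+h-\sigma)^2+\sum_{i=1}^{N+1}(y_i-z_{i+1})^2\le\|y-p_e+n_e\|^2\le\|y-p_e\|^2+\|n_e\|^2.$$

Comparing with (4.1) and (4.2), we obtain

$$\|W_ey-p_e\|^2\le\|y-p_e\|^2+\|n_e\|^2+(a-z_1)^2-(y_{N+1}-z_{N+2})^2.\tag{4.5}$$

For $0<\beta\le\eta/\sqrt N$, let $\psi(s)=\operatorname{sign}(s)\max\{|s|-\beta,0\}$, and set

$$\widetilde W_ey=(y_0+h)e_0+ae_1+\sum_{i=1}^N\psi(y_i)e_{i+1},\qquad C_e=\{y\in C:|y_{N+1}|\le\beta\}.$$

The mapping $\widetilde W_e$ is nonexpansive, and $\|\widetilde W_ey-W_ey\|\le\sqrt N\beta\le\eta$. By (4.3), (4.5) and the boundedness of $C$, we can fix $\beta$, independently of $e$ and $K$, so that

$$\|\widetilde W_ey-p_e\|<\|y-p_e\|\qquad(y\in C_e).$$

In particular $p_e\notin C_e$. The mapping that equals $\widetilde W_e$ on $C_e$ and fixes $p_e$ is therefore nonexpansive. By Lemma 2.5 it extends to a nonexpansive mapping $T_e:C\to H$.

Next, fix a deterministic method and choose $e$ uniformly at random. Consider an auxiliary run in which the query $y^j$ is answered by the formula for $\widetilde W_ey^j$ with the sum restricted to $i\le j$. In this run, $y^j$ depends only on $e_1,\dots,e_j$. For $i>j$, Bessel's inequality gives

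$$\Pr\big(|\langle y^j,e_i\rangle|>\beta\big)\le\frac{R^2}{K\beta^2}.$$

Let $K\ge3(N+1)^2R^2/\beta^2$. With probability at least $2/3$, we then have $|\langle y^j,e_i\rangle|\le\beta$ for all $0\le j<i\le N+1$. On this event every $y^j$ lies in $C_e$, and every answer equals $T_ey^j$. So the auxiliary run is the true run on $T_e$, and (4.4) holds.

For a randomized method, average this estimate over its random choices. Some $e$ then satisfies the conclusion with $T=T_e$. $\square$

From now on $H$ is infinite-dimensional unless stated otherwise, so $K$ can be taken as large as required.

### 4.1. The half ball

Let $B_-=\{y\in B:\langle y,e_0\rangle\le0\}$.

**Theorem 4.2.** *For $0<\varepsilon<1$,*

$$\mathcal E_r(B_-,\varepsilon)=\mathcal E(B_-,\varepsilon)=\lceil\varepsilon^{-2}\rceil.$$

*Consequently, the bound (3.4) cannot be improved for any $N\ge1$.*

*Proof.* The upper bound is Theorem 3.3 with $x_0=0$ and $D=1$.

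For the lower bound, let $1\le N<\varepsilon^{-2}$ and choose $\lambda\in(\varepsilon\sqrt N,1)$. Put $c=(N+1)^{-1/2}$ and

$$\sigma=0,\qquad z_i=c,\qquad a=\lambda c\,\frac{N+1}N,\qquad h=\lambda c\sqrt{1-N^{-2}}.$$

Then $p_e$ is a unit vector orthogonal to $e_0$, and $n_e=he_0\in N_{B_-}(p_e)$. Direct computation gives

$$a^2+h^2=2\lambda ac<2ac,\qquad h^2+\frac{a^2}{N+1}=\frac{\lambda^2}N.$$

The first relation is (4.3). By the Cauchy–Schwarz inequality,

$$\|y-W_ey\|^2\ge h^2+(a-y_1)^2+\sum_{i=1}^N(y_i-y_{i+1})^2\ge h^2+\frac{(a-y_{N+1})^2}{N+1}.$$

Thus (4.4) implies $\|y-Ty\|\ge\lambda/\sqrt N-2\eta$, which exceeds $\varepsilon$ for small $\eta$. By Lemma 4.1, $N$ evaluations do not suffice. $\square$

### 4.2. The ball and general convex bodies

**Theorem 4.3.** *As $\varepsilon\to0$, both $\mathcal E_r(B,\varepsilon)$ and $\mathcal E(B,\varepsilon)$ equal*

$$\frac1{2\varepsilon}\log\frac1\varepsilon+O\Big(\frac1\varepsilon\Big).$$

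*The lower bound also holds in finite dimension, provided the dimension is sufficiently large in terms of $\varepsilon$.*

*Proof.* The upper bound is Theorem 3.6. For small $\varepsilon$, put $\tau=\varepsilon+2\varepsilon^2$ and $\rho=1-\tau$, so that $\tau\rho>\varepsilon$. Let

$$N=\Big\lfloor\frac{\log\tau}{2\log\rho}\Big\rfloor-1=\frac1{2\varepsilon}\log\frac1\varepsilon-O\Big(\log\frac1\varepsilon\Big).$$

Then $\rho^{2N+2}\ge\tau$. Take

$$\sigma=h=0,\qquad z_i=a\rho^{i-1},\qquad a=\Big(\frac{1-\rho^2}{1-\rho^{2N+2}}\Big)^{1/2}\le1.$$

We have $\|p_e\|=1$ and $n_e=\tau p_e\in N_B(p_e)$. Since $a^2>1-\rho^2>\tau$, we get $z_{N+2}^2=a^2\rho^{2N+2}>\tau^2$, which is (4.3).

If $y\in B$ and $|y_{N+1}|\le\eta$, then

$$\langle W_ey-y,p_e\rangle=a^2-\tau\langle y,p_e\rangle-y_{N+1}z_{N+2}\ge1-\rho^2-\tau-\eta=\tau\rho-\eta.$$

Thus (4.4) implies $\|y-Ty\|\ge\tau\rho-2\eta>\varepsilon$ for small $\eta$. Lemma 4.1 gives $\mathcal E_r(B,\varepsilon)>N$. The construction uses only $1+(N+1)K$ dimensions. $\square$

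No convex body is easier than the ball by more than a constant factor.

**Theorem 4.4.** *For every convex body $C\subset H$ there is $c_C>0$ such that, for all sufficiently small $\varepsilon$,*

$$\mathcal E_r(C,\varepsilon)\ge\frac{c_C}\varepsilon\log\frac1\varepsilon.$$

*Proof.* After translating and scaling, assume $B\subset C\subset R_1B$. Let $\varepsilon\le1$ and $\varepsilon'=(R_1+3)\varepsilon$.

The gauge $\gamma(y)=\inf\{s>0:y\in sC\}$ is $1$-Lipschitz and takes values in $[1/R_1,1]$ on the unit sphere. By Lemma 2.6, there are a subspace $V$ of any prescribed finite dimension and a number $R\in[1,R_1]$ such that

$$B':=V\cap RB\ \subset\ V\cap C\ \subset\ (R+\varepsilon)B.$$

Choose the dimension large enough for Theorem 4.3 at accuracy $\varepsilon'$.

Let $T':B'\to V$ be nonexpansive with a fixed point. Then $T=T'P_{B'}:C\to H$ is nonexpansive with a fixed point, and one evaluation of $T$ costs one evaluation of $T'$.

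Suppose that $y\in C$ and $\|y-Ty\|\le\varepsilon$. Since $Ty\in V$, both $\|y-P_Vy\|$ and $\|P_Vy-Ty\|$ are at most $\varepsilon$. Hence $\gamma(P_Vy)\le1+\varepsilon$, and

$$\|P_Vy\|\le(1+\varepsilon)(R+\varepsilon)\le R+(R_1+2)\varepsilon.$$

The point $x=P_{B'}y=P_{B'}P_Vy$ therefore satisfies

$$\|x-T'x\|\le\|x-P_Vy\|+\|P_Vy-Ty\|\le\varepsilon'.$$

Since $R\ge1$, any method of accuracy $\varepsilon$ on $C$ yields a method of accuracy $\varepsilon'$ on the unit ball of $V$, with the same number of evaluations. Theorem 4.3 completes the proof. $\square$

### 4.3. Domains with a given modulus of convexity

**Theorem 4.5.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\delta:[0,1]\to[0,1]$ satisfy $\delta(0)=0$, and let $\delta(t)/t^2$ be nondecreasing on $(0,1]$. Then there is a $\delta$-convex body $C_\delta\subset H$ of diameter at most one such that*

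$$c\,I_\delta(\varepsilon)\le\mathcal E_r(C_\delta,\varepsilon)\le\mathcal E(C_\delta,\varepsilon)\le214\,I_\delta(\varepsilon)\qquad(0<\varepsilon\le\varepsilon_0).$$

*Proof.* The function $\delta$ is nondecreasing and $\delta(t)\le t^2$. So the upper bound follows from Theorem 3.5 once the body is constructed.

*Step 1: the body.* For $k\ge0$, put $s_k=2^{-k}$ and $c_k=\delta(s_k)/s_k^2$, and let $c_{-1}=1$. The numbers

$$\pi_k=c_{k-1}-c_k\quad(k\ge0),\qquad\pi_\infty=\lim_kc_k$$

are nonnegative and sum to one.

Write $e_0^\perp=\bigoplus_{k\ge0}H_k$ with each $H_k$ infinite-dimensional. Let $\Pi_k$ be the orthogonal projection onto $\bigoplus_{j\ge k}H_j$. Put $B_k=s_kB\cap\Pi_kH$ and $B_\infty=\{0\}$, and define

$$\Phi(y)=\sum_{0\le k\le\infty}\pi_k\operatorname{dist}(y,B_k)^2,\qquad C_1=\{y:\Phi(y)\le1\},\qquad C_\delta=\tfrac18C_1.$$

Then $B\subset C_1\subset2B$. The function $\Phi$ is convex and differentiable, with

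$$\tfrac12\nabla\Phi(y)=\sum_k\pi_k(y-P_{B_k}y),\qquad\|\nabla\Phi(y)\|\le2\sqrt{\Phi(y)}.\tag{4.6}$$

Since $\Phi(0)<1$, the normal cone of $C_1$ at a boundary point $x$ is the ray through $\nabla\Phi(x)$.

Let $\Phi(x)=1$, $y\in C_1$ and $t=\|x-y\|\in(0,4]$. Put $u_j=x-P_{B_j}x$ and $v_j=y-P_{B_j}y$. Then

$$\|v_j\|^2-\|u_j\|^2-2\langle u_j,y-x\rangle=\|v_j-u_j\|^2-2\langle u_j,P_{B_j}y-P_{B_j}x\rangle\ge\|v_j-u_j\|^2.$$

Let $k\ge1$ be the least index with $s_k\le t/8$. For $k\le j\le\infty$ we have $\|v_j-u_j\|\ge3t/4$, and these indices have total weight $c_{k-1}\ge64\,\delta(t/8)/t^2$. Summing with the weights $\pi_j$ and using $\Phi(y)\le\Phi(x)$, we get

$$\langle\nabla\Phi(x),x-y\rangle\ge36\,\delta(t/8)\ge18\|\nabla\Phi(x)\|\,\delta(t/8).$$

Hence $C_\delta$ is $\delta$-convex.

*Step 2: chains give lower bounds.* Let $\varepsilon\le1/80$ and $\tau=10\varepsilon$. A *chain of length $M$* consists of numbers $z_1,\dots,z_M>\tau$ and indices $k(1),\dots,k(M)\ge1$ such that

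$$z_{i+1}=(1-\tau c_{k(i)})z_i\quad(i<M),\qquad\sum_{i:\,k(i)=k}z_i^2\le\frac{s_k^2}2\quad(k\ge1).\tag{4.7}$$

We claim that a chain of length $M$ implies $\mathcal E_r(C_\delta,\varepsilon)\ge M-2$.

We may assume $N:=M-2\ge1$. In (4.1) and (4.2), take $\Lambda_i\subset H_{k(i)}$ and

$$a=z_1,\qquad\sigma=\Big(1-\sum_{i\le N+1}c_{k(i)}z_i^2\Big)^{1/2},\qquad h=\tau\sigma.$$

By (4.7), $\sum_iz_i^2\le1/6$, so $\sigma>0.9$. Also $\|\Pi_kp_e\|\le s_k$, so $P_{B_k}p_e=\Pi_kp_e$ for every $k\ge0$. Since $\sum_{k\le j}\pi_k=1-c_j$, it follows that

$$\Phi(p_e)=1,\qquad\tfrac12\nabla\Phi(p_e)=\sigma e_0+\sum_{i\le N+1}c_{k(i)}z_ie_i=\frac{n_e}\tau.$$

Thus $n_e\in N_{C_1}(p_e)$. By (4.6), $\|n_e\|\le\tau<z_{N+2}$, which is (4.3).

For every $y$ we have $\|y-W_ey\|\ge h>9\varepsilon$. Lemma 4.1 with $\eta=\varepsilon$ now gives $\mathcal E_r(C_\delta,\varepsilon)=\mathcal E_r(C_1,8\varepsilon)>N$, proving the claim.

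*Step 3: two long chains.* Let $\ell\ge1$ be the least index with $\delta(s_\ell)<8\tau$.

For the first chain, take $z_1=2\tau$, all $k(i)=\ell$, and length

$$M_1=\big\lfloor s_\ell^2/(32\tau^2)\big\rfloor.$$

Since $M_1\tau c_\ell<1/4$, all its terms exceed $\tau$. Their squares sum to at most $s_\ell^2/8$, so (4.7) holds.

The second chain passes through the larger scales. If $\ell=1$, put $M_2=0$. Otherwise let $Z_k=(\tau\delta(s_k)/2)^{1/2}$, so that $Z_{k+1}\le Z_k/2$. Start from $z_1=Z_1$, define $k(i)$ by

$$Z_{k(i)+1}<z_i\le Z_{k(i)},$$

and define $z_{i+1}$ by (4.7). Let $M_2$ be the number of terms exceeding $\tau$. The terms with $k(i)=k$ form a geometric progression, so their squares sum to at most $Z_k^2/(\tau c_k)=s_k^2/2$. Hence $M_2$ is finite, and we have a chain.

Fix $1\le k<\ell$, so that $Z_k\ge2\tau$. Since $z_{i+1}\ge\frac78z_i$, the first term not exceeding $Z_k$ is at least $\frac78Z_k$. After $j\le1/(3\tau c_k)$ further steps, the term is still at least

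$$\tfrac78(1-j\tau c_k)Z_k>\tfrac12Z_k\ge\max\{Z_{k+1},\tau\}.$$

So the chain has at least $1/(3\tau c_k)$ terms with $k(i)=k$, and

$$M_2\ge\sum_{1\le k<\ell}\frac{s_k^2}{30\,\varepsilon\,\delta(s_k)}.$$

*Step 4: comparison with the integral.* Splitting (1.7) at $s_1,\dots,s_{\ell-1}$ gives

$$I_\delta(\varepsilon)\le\frac{2s_\ell^2}{\varepsilon^2}+\sum_{1\le k<\ell}\frac{3s_k^2}{2\varepsilon\,\delta(s_k)}\le6400(M_1+1)+45M_2.$$

By Step 2, $\mathcal E_r(C_\delta,\varepsilon)\ge\max\{M_1,M_2\}-2$. Since $I_\delta(\varepsilon)\ge1/(4\varepsilon)$, the additive constants are absorbed when $\varepsilon_0$ is small enough. $\square$

**Remark 4.6.** For $\delta(t)=t^q$ with $q>2$, the integral $I_\delta(\varepsilon)$ has order $\varepsilon^{-2+2/q}$. Together with Theorem 4.2, this shows that for every $\theta\in(1,2]$ some convex body has cost of exact order $\varepsilon^{-\theta}$. By Theorem 4.4, no convex body has cost of order $\varepsilon^{-1}$.

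## 5. Conclusion

For weakly inward nonexpansive mappings with a fixed point, the optimal bound (1.5) survives on every closed convex domain. Without a boundary condition, the rate $O(1/N)$ is unattainable on every convex body of an infinite-dimensional Hilbert space. The loss is logarithmic on the ball and quadratic on the half ball. For the moduli in Theorem 4.5, the worst case is given by (1.7). These limits apply to every method that learns about $T$ only by evaluating it on $C$, including inertial methods with line search.

The results concern worst cases: the hard mapping depends on the method and the accuracy, and the lower bounds need high dimension. We have not determined the cost of each individual convex body, only the largest cost for a given modulus. We also leave open whether (3.4) can be attained on every domain without fixing $N$ in advance.
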